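\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}_{s,t}}
\newcommand{\cB}{\mathcal{B}_{s,t}}
\newcommand{\cG}{\mathcal{G}_{s,t}}
\newcommand{\cH}{\mathcal{H}_{s,t}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\pair}[1]{(\!(#1)\!)}

\title{Ghosts One Frequency at a Time:\\
A Short Proof of the Null-Space Theorem for Neural Networks}
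\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sonoda, Ishikawa and Ikeda that
describes, by ridgelet series, all solutions of the continuous-width network
equation $S[\gamma]=f$. When the frequency dual to the bias is held fixed, a
ridgelet series is an ordinary orthogonal expansion in a dilated basis. The
scalar Parseval identity therefore expands every square-integrable parameter
before an activation is chosen, and the network equation becomes one scalar
condition on each term. Two lemmas yield the full theorem, with the original
spaces, norm convergence, uniqueness, and the minimum-norm solution. The same
argument also describes the null elements among all Schwartz parameters, some
of which lie outside every parameter space of the original theorem.
\end{abstract}

\section{Introduction}
We recall the problem, show the calculation on which the proof rests, and
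explain which ingredients come from earlier work.

\subsection{The Network Equation and Its Null Space}

A depth-two network with activation $\sigma$ and a continuum of hidden units
computes
\begin{equation}\label{eq:network}
 S[\gamma](x)=\int_\Theta\gamma(a,b)\,\sigma(a\cdot x-b)\dd a\dd b,
 \qquad x\in\RR^m,\quad \Theta:=\RR^m\times\RR.
\end{equation}
The ridgelet transform
\begin{equation}\label{eq:classical.R}
 R[f;\rho](a,b)=\int_{\RR^m}f(x)\,\overline{\rho(a\cdot x-b)}\dd x
\end{equation}
satisfies $S[R[f;\rho]]=\pair{\sigma,\rho}f$ for a scalar $\pair{\sigma,\rho}$.
It solves $S[\gamma]=f$ if that scalar is one, and it is a null element, or
\emph{ghost}, if the scalar is zero. The main theorem of
\citet[Theorem~21]{SII} says that series of such ghosts fill the null space in a
suitable Hilbert space $\cG$, and hence give all solutions. It is restated and
proved below as Theorem~\ref{thm:main}.

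\subsection{Fixed-Frequency Method for the General Solution}

Throughout, $\{e_i\}_{i\ge1}$ is an arbitrary orthonormal basis of $L^2(\RR^m)$.
A hat denotes the Fourier transform in $x$, and $\sharp$ the one in $b$.

\begin{tcolorbox}[breakable,colback=black!4,colframe=black!35,boxrule=0.5pt]
\textbf{Fixed-frequency method.}
Fix $\omega\ne0$. The functions $a\mapsto\widehat e_i(\omega a)$ form an
orthogonal basis of $L^2(\RR^m)$, so we may write
\[
 \gamma^\sharp(a,\omega)=\sum_i\widehat e_i(\omega a)\,
 \overline{\rho_i^\sharp(\omega)},
\]
where $\overline{\rho_i^\sharp(\omega)}$ is just a name for the $i$th
coefficient. Now let $\omega$ vary. The $i$th term is $R[e_i;\rho_i]^\sharp$,
so every parameter is a ridgelet series $\gamma=\sum_iR[e_i;\rho_i]$. Testing
the network against $e_i$ picks out the same coefficient. Formally,
\[
 \ip{S[\gamma],e_i}
 =\frac1{2\pi}\iint\gamma^\sharp(a,\omega)\overline{\widehat e_i(\omega a)}
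   \sigma^\sharp(\omega)\dd a\dd\omega
 =(2\pi)^{m-1}\int\frac{\sigma^\sharp\,\overline{\rho_i^\sharp}}{|\omega|^m}
   \dd\omega
 =\pair{\sigma,\rho_i}.
\]
Thus $\gamma$ is a ghost exactly when each term of its series is a ghost.
\end{tcolorbox}

Lemma~\ref{lem:series} proves the first display. Lemma~\ref{lem:test} proves
$\ip{S[\gamma],e_i}=\pair{\sigma,\rho_i}$ and strengthens the convergence to
that of $\cG$.

\subsection{Earlier Work and Attribution}

\subsubsection{Ridgelets and Ghosts}
The ridgelet transform is due to \citet{Murata} and \citet{Candes}.
\citet{SM} extended reconstruction to unbounded activations. The null-space
theorem goes back to the 2021 preprint of \citet{SII}; we follow the statement
and numbering of the July 2026 version, and know of no proof by other authors.
From that paper we take the function spaces, the estimate \eqref{eq:L}, the
coefficient formula \eqref{eq:bochner}, and the step of moving the activation
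functional under that integral. The substitution $\xi=\omega a$ is also central
there and in \citet{SII24}. None of the results of these papers is assumed.

\subsubsection{Decompositions into Wavelet Spaces}
Taking a partial Fourier transform and then expanding in a basis dilated by the
frequency is a known device on the upper half-plane. \citet{Vasilevski} used it
with Laguerre functions to decompose $L^2$ into poly-Bergman spaces, and
\citet{Hutnik} obtained a related decomposition into spaces of wavelet
transforms. Lemma~\ref{lem:series} is the ridgelet counterpart of this idea.

\subsection{Contribution and Outline}

The contribution is a shorter route to a known theorem.
Section~\ref{sec:series} expands an arbitrary $L^2$ parameter,
Section~\ref{sec:spaces} brings in the activation, and Section~\ref{sec:main}
reads off the result. Section~\ref{sec:further} contains two additions that the
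proof does not use, and Section~\ref{sec:discussion} compares the two proofs.
The appendix checks that the coefficient space is a space of functions and
proves the additions.

\section{Ridgelet Series without an Activation}\label{sec:series}

Only Plancherel's and Parseval's identities are needed in this section. We use
$\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$ and
$\phi^\sharp(\omega)=\int\phi(b)e^{-ib\omega}\dd b$, extended as usual to $L^2$
and $\Sch'$. Inner products are linear in the first argument, and
$C_m:=(2\pi)^{m-1}$. For $\omega\ne0$, the map
$f\mapsto\widehat f(\omega\,\cdot)$ is a bijection of $L^2(\RR^m)$, and
\begin{equation}\label{eq:P}
 \int_{\RR^m}\widehat f(\omega a)\,\overline{\widehat g(\omega a)}\dd a
 =(2\pi)^m|\omega|^{-m}\ip{f,g}.
\end{equation}

\begin{definition}[Ridgelet transform and coefficients]
Put $\|h\|_W^2:=C_m\int|h(\omega)|^2|\omega|^m\dd\omega$. Each $h$ with
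$\|h\|_W<\infty$ determines a tempered distribution $\rho$ by
$\rho^\sharp=|\omega|^m\overline h$. We call $\rho$ a \emph{ridgelet function}
and write $h=h_\rho$. For $f\in L^2(\RR^m)$ and $\gamma\in L^2(\Theta)$, set
\begin{align}
 R[f;\rho]^\sharp(a,\omega)
 &:=\widehat f(\omega a)\,\overline{\rho^\sharp(\omega)}
   =|\omega|^m\widehat f(\omega a)\,h_\rho(\omega),\label{eq:R}\\
 h_i[\gamma](\omega)
 &:=(2\pi)^{-m}\int_{\RR^m}\gamma^\sharp(a,\omega)\,
   \overline{\widehat e_i(\omega a)}\dd a,
 \qquad
 \rho_i[\gamma]^\sharp:=|\omega|^m\,\overline{h_i[\gamma]}.\label{eq:coef}
\end{align}
\end{definition}
By \eqref{eq:P}, $R[f;\rho]\in L^2(\Theta)$. For integrable $f$ and $\rho$,
Fubini's theorem shows that \eqref{eq:R} is the Fourier transform of
\eqref{eq:classical.R}.

The first lemma says that ridgelet series exhaust $L^2(\Theta)$.

\begin{lemma}[Expansion of an arbitrary parameter]\label{lem:series}
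For all $\gamma$, $f$ and $\rho$ as above,
\begin{equation}\label{eq:parseval}
 \|\gamma\|_{L^2}^2=\sum_i\|h_i[\gamma]\|_W^2,
 \qquad
 h_i[R[f;\rho]]=\ip{f,e_i}\,h_\rho.
\end{equation}
Ridgelet functions $\rho_i$ satisfy $\gamma=\sum_iR[e_i;\rho_i]$ in
$L^2(\Theta)$ if and only if $\rho_i=\rho_i[\gamma]$ for all $i$.
\end{lemma}
\begin{proof}
By \eqref{eq:P}, the functions
$(|\omega|/2\pi)^{m/2}\,\widehat e_i(\omega\,\cdot)$ form an orthonormal basis.
Hence, for almost every $\omega$,
\[
 \|\gamma^\sharp(\cdot,\omega)\|_{L^2}^2
 =(2\pi)^m|\omega|^m\sum_i|h_i[\gamma](\omega)|^2.
\]
Integration against $\mathrm d\omega/2\pi$ gives the first identity. The second
is \eqref{eq:P} with $g=e_i$. It shows that the remainder
\begin{equation}\label{eq:remainder}
 r_n:=\gamma-\sum_{i\le n}R[e_i;\rho_i[\gamma]]
 \quad\text{has coefficients}\quad
 0,\dots,0,\ h_{n+1}[\gamma],\ h_{n+2}[\gamma],\dots
\end{equation}
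So $\|r_n\|_{L^2}^2=\sum_{i>n}\|h_i[\gamma]\|_W^2\to0$. Conversely, the linear
map $h_j[\cdot]$ is continuous by the first identity, and applying it to
$\gamma=\sum_iR[e_i;\rho_i]$ gives $h_j[\gamma]=h_{\rho_j}$.
\end{proof}

\section{Application to Networks: Spaces and Coefficient Identities}
\label{sec:spaces}

An activation such as ReLU can be paired only with sufficiently regular
coefficients. We recall the spaces that express this regularity, and then write
the parameter norm and the network output in terms of $h_i[\gamma]$.

\subsection{Activations, Parameters, and Synthesis}

Fix $s\in\RR$ and $t\ge0$. Write $\ip{\omega}=(1+\omega^2)^{1/2}$, define
$\ip{\partial_\omega}^{t}[\phi^\sharp]=(\ip{\cdot}^t\phi)^\sharp$, and
abbreviate $D:=\ip{\omega}^{-s}\ip{\partial_\omega}^t$.

\begin{definition}[Activation and coefficient spaces]
The space $\cA=\ip{\cdot}^tH^s(\RR)$ consists of all $\sigma\in\Sch'(\RR)$ for
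which $g_\sigma:=\ip{\omega}^s\ip{\partial_\omega}^{-t}[\sigma^\sharp]$ lies in
$L^2$, with $\|\sigma\|_{\cA}:=\|g_\sigma\|_{L^2}$. The space $\cH$ is the
completion of $\Sch(\RR)$ under
\[
 \|h\|_{\cH}^2:=\|h\|_W^2+\|Dh\|_{L^2}^2,
\]
and $\cB:=\{\rho:h_\rho\in\cH\}$.
\end{definition}
As in \citet{SII}, elements of $\cH$ are regarded as functions;
Appendix~\ref{app:functions} checks this convention. Since
$\ip{\partial_\omega}^t$ is its own transpose, the distribution
$C_m\sigma^\sharp$ acts on $h\in\Sch(\RR)$ as
\begin{equation}\label{eq:L}
 L_\sigma[h]:=C_m\int_\RR(Dh)\,g_\sigma\dd\omega,
 \qquad
 |L_\sigma[h]|\le C_m\|\sigma\|_{\cA}\|h\|_{\cH}.
\end{equation}
This formula defines $L_\sigma$ on all of $\cH$, and we put
$\pair{\sigma,\rho}:=L_\sigma[h_\rho]$ for $\rho\in\cB$.

\begin{definition}[Parameter space and synthesis]\label{def:S}
For $\gamma\in L^2(\Theta)$, let $\Gamma$ be the inverse Fourier transform of
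$\gamma^\sharp$ in $a$, and put $T[\gamma](x,\omega):=\Gamma(\omega x,\omega)$.
Equivalently, $u=T[\gamma]$ is determined almost everywhere by
\begin{equation}\label{eq:slice}
 \gamma^\sharp(a,\omega)=|\omega|^m\,\widehat u(\omega a,\omega).
\end{equation}
The space $\cG$ consists of those $\gamma$ for which $u\in L^2(\RR^m;\cH)$. On it,
\[
 \|\gamma\|_{\cG}^2:=\|\gamma\|_{L^2}^2+\iint|Du(x,\omega)|^2\dd x\dd\omega,
 \qquad
 S[\gamma](x):=L_\sigma[u(x,\cdot)].
\]
\end{definition}
By \eqref{eq:P}, relation \eqref{eq:slice} implies
$\|\gamma\|_{L^2}^2=\int\|u(x,\cdot)\|_W^2\dd x$. Read from right to left, it
therefore defines a parameter $\gamma\in\cG$ of the same norm for every
$u\in L^2(\RR^m;\cH)$. The choice $u=f(x)h_\rho(\omega)$ gives \eqref{eq:R}. So
$R[f;\rho]\in\cG$ for $\rho\in\cB$, and \eqref{eq:L} yields
\begin{equation}\label{eq:reconstruction}
 S[R[f;\rho]]=\pair{\sigma,\rho}f,
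 \qquad
 \|S[\gamma]\|_{L^2}\le C_m\|\sigma\|_{\cA}\|\gamma\|_{\cG}.
\end{equation}
These are the operators of \citet{SII}. Their $T$ is the isometric extension of
the same formula from Schwartz parameters, and their $R[f;\rho]$ is the preimage
of $f(x)h_\rho(\omega)$.

\subsection{Norm and Output in Terms of the Coefficients}

The maps $D$ and $L_\sigma$ act on $\omega$ alone, so they commute with testing
against $e_i(x)$. This is all that the second lemma uses.

\begin{lemma}[Coefficient identities]\label{lem:test}
For $\gamma\in\cG$ and $\sigma\in\cA$,
\begin{gather}
 h_i[\gamma]=\int_{\RR^m}T[\gamma](x,\cdot)\,\overline{e_i(x)}\dd x
 \quad\text{in }\cH,\label{eq:bochner}\\
 \ip{S[\gamma],e_i}=\pair{\sigma,\rho_i[\gamma]},
 \qquad
 \|\gamma\|_{\cG}^2=\sum_i\|h_i[\gamma]\|_{\cH}^2.\label{eq:test}
\end{gather}
The series $\gamma=\sum_iR[e_i;\rho_i[\gamma]]$ converges in $\cG$.
\end{lemma}
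\begin{proof}
Write $u=T[\gamma]$ and $h_i=h_i[\gamma]$. Inserting \eqref{eq:slice} in
\eqref{eq:coef} and using \eqref{eq:P} gives
$h_i(\omega)=\ip{u(\cdot,\omega),e_i}$. The integral in \eqref{eq:bochner}
converges absolutely in $\cH$ by Cauchy--Schwarz. By Fubini's theorem, an
integral with values in a weighted $L^2$ space may be computed pointwise almost
everywhere, so its value is $h_i$. Moving the bounded maps $L_\sigma$ and
$D:\cH\to L^2$ under the integral gives
\[
 L_\sigma[h_i]=\ip{S[\gamma],e_i},
 \qquad
 Dh_i(\omega)=\ip{Du(\cdot,\omega),e_i}.
\]
Parseval's identity at fixed $\omega$, integrated over $\omega$, now gives
$\iint|Du|^2=\sum_i\|Dh_i\|_{L^2}^2$. Adding the first identity of
\eqref{eq:parseval} completes \eqref{eq:test}. Finally, $r_n\in\cG$ because each
$h_i\in\cH$, and \eqref{eq:remainder} gives
$\|r_n\|_{\cG}^2=\sum_{i>n}\|h_i\|_{\cH}^2\to0$.
\end{proof}

\section{Application to Networks: Null Space and General Solution}
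\label{sec:main}

We can now solve the network equation. For $\sigma\ne0$, let $h_\sigma\in\cH$ be
the Riesz representer of $L_\sigma$. Put
$\sigma_*^\sharp:=|\omega|^m\overline{h_\sigma}$ and
$c_\sigma:=\|h_\sigma\|_{\cH}^2=\pair{\sigma,\sigma_*}$. This number is positive,
since $L_\sigma$ restricts to the nonzero distribution $C_m\sigma^\sharp$.
Parts 1--3 below are Theorem~21 of \citet{SII}, and part 4 is their description
of the canonical solution.

\begin{theorem}[Null space and general solution]\label{thm:main}
Let $m\ge1$, $s\in\RR$, $t\ge0$, $0\ne\sigma\in\cA$ and $f\in L^2(\RR^m)$.
\begin{enumerate}
\item A parameter $\gamma\in\cG$ is in $\ker S$ if and only if
$L_\sigma[T[\gamma](x,\cdot)]=0$ for almost every $x$. Moreover,
$T[\ker S]=L^2(\RR^m;\ker L_\sigma)$.

\item A parameter $\gamma\in\cG$ is in $\ker S$ if and only if
\[
 \gamma=\sum_{i\ge1}R[e_i;\rho_i]\quad\text{in }\cG,
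 \qquad \rho_i\in\cB,\quad\pair{\sigma,\rho_i}=0.
\]
The $\rho_i$ are unique: $\rho_i^\sharp=|\omega|^m\overline{h_i[\gamma]}$, with
$h_i[\gamma]$ given by \eqref{eq:bochner}.

\item Let $\rho_0\in\cB$ satisfy $\pair{\sigma,\rho_0}=1$. A parameter
$\gamma\in\cG$ solves $S[\gamma]=f$ if and only if
\[
 \gamma=R[f;\rho_0]+\sum_{i\ge1}R[e_i;\rho_i]\quad\text{in }\cG,
 \qquad \rho_i\in\cB,\quad\pair{\sigma,\rho_i}=0\quad(i\ge1).
\]
The $\rho_i$ are unique, namely $\rho_i=\rho_i[\gamma-R[f;\rho_0]]$.

\item The adjoint is $S^*[f]=R[f;\sigma_*]$. With $S^\dagger:=c_\sigma^{-1}S^*$,
the solution set is
\[
 R[f;\rho_0]+\ker S=S^\dagger[f]+\ker S,
\]
and $S^\dagger[f]$ is its unique element of least norm.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The first claim is the definition of $S$. The second follows because
\eqref{eq:slice} gives a preimage for every $u\in L^2(\RR^m;\cH)$.

2. By Lemmas~\ref{lem:series} and~\ref{lem:test}, every $\gamma\in\cG$ has
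exactly one expansion $\sum_iR[e_i;\rho_i]$ in $\cG$. By \eqref{eq:test}, the
numbers $\pair{\sigma,\rho_i}$ are the coordinates of $S[\gamma]$ in the basis
$\{e_i\}$. They all vanish exactly when $S[\gamma]=0$.

3. By \eqref{eq:reconstruction}, $S[\gamma]=f$ means
$\gamma-R[f;\rho_0]\in\ker S$. Apply part 2.

4. Polarizing the norm identity in \eqref{eq:test} and using
\eqref{eq:parseval}, we get
\[
 \ip{\gamma,R[f;\sigma_*]}_{\cG}
 =\sum_i\ip{h_i[\gamma],h_\sigma}_{\cH}\overline{\ip{f,e_i}}
 =\sum_i\ip{S[\gamma],e_i}\overline{\ip{f,e_i}}
 =\ip{S[\gamma],f}.
\]
This identifies $S^*$. Hence $S^\dagger[f]=R[f;\sigma_*/c_\sigma]$ is orthogonal
to $\ker S$, and it is a solution by \eqref{eq:reconstruction}. Pythagoras'
theorem finishes the proof.
\end{proof}

\section{Further Developments: The Classical Integral and Schwartz Ghosts}
\label{sec:further}

Theorem~\ref{thm:main} concerns the operator of Definition~\ref{def:S}. Here we
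relate that operator to the integral \eqref{eq:network}, and then apply the
method to parameters outside $\cG$.

\subsection{Agreement with the Integral}

The following agreement is stated in \citet[Theorem~14]{SII}, where the
calculation is carried out for Schwartz parameters. We prove it on all of $\cG$.

\begin{proposition}[Classical synthesis]\label{prop:classical}
Let $\sigma\in\cA$ be a locally integrable function and let $\gamma\in\cG$. For
almost every $x$ at which the integral in \eqref{eq:network} converges
absolutely, its value is $L_\sigma[T[\gamma](x,\cdot)]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:classical}. Truncating $\sigma$ and the range of $a$ makes
Fubini's theorem available.
\end{proof}

\subsection{Ghosts outside the Parameter Spaces}

For $\gamma\in\Sch(\Theta)$, the substitution $z=a\cdot x-b$ gives the network a
direct meaning for every tempered distribution $\sigma$:
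\begin{equation}\label{eq:shear}
 S[\gamma](x)=\sigma[p_x],
 \qquad p_x(z):=\int_{\RR^m}\gamma(a,a\cdot x-z)\dd a,
 \qquad p_x\in\Sch(\RR).
\end{equation}
See \citet[Proposition~3.1]{Dus} for the analogous formula on
$\mathbb S^{m-1}\times\RR$. The output need not be square integrable, but
Lemma~\ref{lem:series} still expands $\gamma$ in $L^2(\Theta)$, and the terms
still determine the output.

\begin{proposition}[Schwartz parameters]\label{prop:schwartz}
Let $\{e_i\}$ be the Hermite basis, $\sigma\in\cA$, $\gamma\in\Sch(\Theta)$ and
$f\in\Sch'(\RR^m)$. Then $\sigma[p_x]=L_\sigma[T[\gamma](x,\cdot)]$, every
$\rho_i[\gamma]$ lies in $\cB$, and
\[
 S[\gamma]=f\quad\Longleftrightarrow\quad
 \pair{\sigma,\rho_i[\gamma]}=f[\,\overline{e_i}\,]\ \text{ for all }i.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:schwartz}. The decay of $e_i$ replaces the
Cauchy--Schwarz step in Lemma~\ref{lem:test}.
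\end{proof}

\begin{example}[A Gaussian ghost]
The even parameter $\gamma(a,b)=e^{-(|a|^2+b^2)/2}$ is a ghost for
$\sigma=\tanh$. Here
$T[\gamma](x,\omega)=(2\pi)^{(1-m)/2}e^{-\omega^2(1+|x|^2)/2}$, so
$\int|T[\gamma]|^2\dd x$ is a positive multiple of $|\omega|^{-m}e^{-\omega^2}$.
This is not integrable at $0$, which is the obstruction that \citet{SII} point
out for $s=t=0$. By \eqref{eq:embedding} below, $\gamma$ lies in no $\cG$. It is
nevertheless covered by Proposition~\ref{prop:schwartz}.
\end{example}

\section{Discussion}\label{sec:discussion}

We record what has been removed from the original proof and what remains.

\subsection{Comparison of the Two Proofs}

\citet{SII} reach the theorem through nine preliminary results: Theorems 2--4,
14 and 17, Lemmas 10, 16 and 19, and Proposition 12. They develop the theory of
an abstract unitary factorization, build $T$ by completion, invert it on a dense
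class of tensors, and transport an expansion from the Hilbert tensor product
$L^2(\RR^m)\widehat\otimes\,\cH$.

Here the expansion comes directly from scalar Parseval at each frequency, and
does not involve $T$, $S$ or $\cH$. One more use of scalar Parseval handles the
extra term of the norm. No tensor-product theorem, approximation of parameters by
test functions, or projection calculus is needed, and $S$ is never applied term
by term to an infinite series. This separation of the expansion from the spaces
is the reason the argument also gives Proposition~\ref{prop:schwartz}.

\subsection{Scope}

Both proofs rest on Plancherel's theorem, the dilation $\xi=\omega a$, and the
estimate \eqref{eq:L}. The map $T$ and one vector-valued integral remain because
they occur in the statement. We have not revisited the separate results of
\citet{SII} on explicit adjoints, finite widths, or perturbations.

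\section{Conclusion}

Every square-integrable parameter is a unique ridgelet series, because at each
bias frequency that series is an orthogonal expansion. The $i$th term alone
determines the $i$th coordinate of the output. These two facts give the null
space, the general solution, and the solution of least norm.

\appendix
\section{Auxiliary Verifications and Deferred Proofs}
The first subsection justifies a convention shared with the original paper. The
other two prove the results of Section~\ref{sec:further}.

\subsection{The Coefficient Space as a Space of Functions}\label{app:functions}

For $t>0$, the operator $\ip{\partial_\omega}^{-t}$ is convolution with the
Bessel kernel $G_t$, which is integrable and decays exponentially at infinity
\citep[Chapter~V, \S3]{Stein}. Thus $h=G_t*(\ip{\cdot}^sDh)$ for
$h\in\Sch(\RR)$. The inequality
$\ip{\omega}^{-s}\ip{\omega'}^s\le2^{|s|/2}\ip{\omega-\omega'}^{|s|}$ and
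Young's inequality give
\begin{equation}\label{eq:embedding}
 \|\ip{\cdot}^{-s}h\|_{L^2}\le K_{s,t}\|Dh\|_{L^2},
\end{equation}
which is trivial for $t=0$. Suppose that Schwartz functions $h_n$ are Cauchy in
$\cH$ and that $\|h_n\|_W\to0$. By \eqref{eq:embedding}, $\ip{\cdot}^{-s}h_n$
converges in $L^2$. The limit is zero, because a subsequence tends to zero almost
everywhere. So $h_n\to0$ and $Dh_n\to0$ in $\Sch'$, and the $L^2$ limit of $Dh_n$
is zero too. An element of $\cH$ is therefore determined by its limit in
$\|\cdot\|_W$, and \eqref{eq:embedding} holds on all of $\cH$.

\subsection{Proof of the Agreement with the Integral}\label{app:classical}

First let $\sigma$ have compact support, so that $\sigma\in L^1\cap H^s$. By
\eqref{eq:embedding} and Cauchy--Schwarz,
$L_\sigma[h]=C_m\int h\sigma^\sharp\dd\omega$ on $\cH$, and
$\|T[\gamma](\cdot,\omega)\|_{L^2}|\sigma^\sharp(\omega)|$ is integrable in
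$\omega$. Put $\gamma_n:=\gamma\mathbf 1_{\{1/n\le|a|\le n\}}$. By
\eqref{eq:slice}, $T[\gamma_n](\cdot,\omega)$ is the Fourier projection of
$T[\gamma](\cdot,\omega)$ onto $|\omega|/n\le|\xi|\le n|\omega|$. Minkowski's
inequality and dominated convergence give
\[
 F_n:=C_m\int T[\gamma_n](\cdot,\omega)\sigma^\sharp(\omega)\dd\omega
 \longrightarrow S[\gamma]\quad\text{in }L^2(\RR^m).
\]
Let $N_n(x)$ be the integral \eqref{eq:network} for $\gamma_n$, and let
$\varphi\in C_c^\infty(\RR^m)$. On $1/n\le|a|\le n$, the function
$\int|\varphi(x)\sigma(a\cdot x-b)|\dd x$ is bounded and vanishes for large
$|b|$. We may therefore apply Fubini's theorem, then Plancherel's theorem in $b$,
and then \eqref{eq:slice} and \eqref{eq:P}:
\[
 \int N_n\overline\varphi\dd x
 =\frac1{2\pi}\iint\gamma_n^\sharp(a,\omega)
  \overline{\widehat\varphi(\omega a)}\sigma^\sharp(\omega)\dd a\dd\omega
 =\int F_n\overline\varphi\dd x.
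\]
Hence $N_n=F_n$ almost everywhere. Wherever \eqref{eq:network} converges
absolutely, $N_n(x)$ tends to it by dominated convergence. A subsequence of $F_n$
tends to $S[\gamma]$ almost everywhere, which proves this case.

In general, put $\sigma_k:=\chi(\cdot/k)\sigma$, where $\chi\in C_c^\infty(\RR)$
equals one near $0$ and $0\le\chi\le1$. These cutoffs converge strongly to the
identity on $H^s$, so $\sigma_k\to\sigma$ in $\cA$. By \eqref{eq:L},
$L_{\sigma_k}[T[\gamma](x,\cdot)]\to L_\sigma[T[\gamma](x,\cdot)]$ for almost
every $x$. Wherever \eqref{eq:network} converges absolutely, the integrals for
$\sigma_k$ tend to it by dominated convergence. \qed

\subsection{Proof of the Result for Schwartz Parameters}\label{app:schwartz}

Write $u(x,\omega)=T[\gamma](x,\omega)=\Gamma(\omega x,\omega)$, where now
$\Gamma\in\Sch(\RR^{m+1})$. Then
\[
 u(x,\omega)
 =(2\pi)^{-m}\int_\Theta\gamma(a,b)e^{i\omega(a\cdot x-b)}\dd a\dd b
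 =(2\pi)^{-m}\int_\RR p_x(z)e^{i\omega z}\dd z.
\]
So $C_m\,u(x,\cdot)^\sharp=p_x$, which gives
$L_\sigma[u(x,\cdot)]=\sigma[p_x]$.

Since $|(\omega x,\omega)|\ge|\omega|$, the chain rule gives
$|\partial_\omega^ku|\le K_{k,n}(1+|x|)^k\ip{\omega}^{-n}$ for all $k,n$, and
the same bounds hold for $\nabla_xu$. Thus $x\mapsto u(x,\cdot)$ is continuous
and polynomially bounded with values in $\cH$. As $e_i\in\Sch(\RR^m)$, the
integral \eqref{eq:bochner} converges absolutely in $\cH$. Exactly as in
Lemma~\ref{lem:test}, it equals $h_i[\gamma]$, and applying $L_\sigma$ gives
$\int S[\gamma]\overline{e_i}\dd x=\pair{\sigma,\rho_i[\gamma]}$. Finally,
$S[\gamma]$ is a tempered distribution, and the Hermite functions span a dense
subspace of $\Sch(\RR^m)$ \citep{Simon}. Hence $S[\gamma]=f$ exactly when their
Hermite coefficients agree. \qed

\end{document}
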